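# A Sharp Logarithmic Budget Law for Hidden Coalitions of Effort-Averse Gaussian Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central planner averages the reports of $n$ identical sensors, each of which buys Gaussian precision $t$ at a convex cost $c(t)$. The sensors are secretly partitioned into coalitions of at most $k$ members, which share money and data and may fabricate reports. The planner offers a one-shot contract with nonnegative payments. A single family of strategies, with deterministic efforts and shift-equivariant reports, must be an equilibrium and give mean squared error at most $1/(n\tau)$ for every partition. Under a regularity condition met by power and exponential costs, the least worst-case expected budget is shown to be
$$(1+o(1))\,n\ln k\,\max_{1/2\le q<1}\frac{c(\tau)-c(q\tau)}{H(q)}$$
as $k\to\infty$, uniformly in $n\ge 2k$, where $H$ is the binary entropy in nats. The lower bound assumes no symmetry, smoothness or boundedness of the contract. An explicit contract attains the bound asymptotically by paying a premium for identical reports.

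## I. Introduction

A crowd-sensing platform can count its devices, but it rarely knows who controls them. Several devices may have one owner, and several owners may agree to measure once and submit variations of the result. This matters when sensors are paid for agreeing with each other, because agreement is cheaper to manufacture than accuracy.

Farokhi, Shames and Cantoni [1], [2] asked for the least budget that buys a given accuracy from effort-averse sensors. For independent sensors, they showed that a quadratic contract needs no more than the cost of the effort. They also remarked that their analysis leaves open the possibility of profitable collusion.

This paper answers their budget question for hidden coalitions of size at most $k$, asymptotically as $k\to\infty$ with $n\ge2k$. The setting has identical Gaussian sensors, regular convex costs, deterministic efforts, equivariant reports and nonnegative payments, and the equilibrium must hold for every partition. The budget then exceeds the cost of effort by a factor of order $\ln k$, and the leading constant is determined. The factor is asymptotically $\frac12\log_2k$ for linear costs and $\frac34\log_2k$ for quadratic costs. For power costs, the quadratic contract loses a power of $k$. If the partition is known, a bounded factor suffices.

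The logarithm arises because a coalition can pose as two smaller ones and use the same data twice. It must be paid the rents of both, plus the effort it would save, and these savings accumulate over all scales between $1$ and $k$. The main difficulty is to show that no penalty on correlated reports prevents this. Two facts are combined. Among many honest reports, near coincidences are almost certain. Moreover, a large reward for their absence could be collected by a larger coalition that fabricates all those reports.

Cai, Daskalakis and Papadimitriou [3] obtain contracts that pay only the cost of effort for a broad class of regression estimators. Misreporting by individual sources is treated in [4], [5]. Wu [6] characterizes when a fixed prize for a small error is the best contract for one agent under limited liability. The contract below has this cutoff form. Its cutoff lies far in the tail, following Mirrlees's idea of rare but large penalties [7].

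The closest studies of collusion concern peer prediction. Jurca and Faltings [8] compute the cheapest collusion-resistant payments for binary signals by linear programming, including when one agent controls many identities. Han, Schoenebeck, Tao and Xia [9] find the largest group size for which truthful reporting remains stable in a given peer-prediction mechanism. Collusion on bids in crowd sensing is studied in [10]. These works aim to deter joint misreporting. Here coalitions also choose and pool costly precision, they are allowed to profit, and the budget is optimized over all nonnegative contracts.

Collusion has a long history in mechanism design; see [11], [12]. The ideas of exploiting a hidden partition and of inducing coalitions to reveal themselves appear, for auctions, in [13], [14]. Summing rents along a chain of imitating types is also a standard screening argument. To the author's knowledge, neither the logarithmic order nor the constant found here was previously known.

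Section II formulates the game. Section III constructs the contract and proves the matching lower bound. Section IV gives an example, and Section V concludes.

## II. Problem Formulation

The planner wishes to estimate an unknown $x\in\mathbb R$. Sensor $i$ privately chooses a precision $t_i\ge0$ and pays $c(t_i)$.

**Assumption 1.** If $t_i>0$, sensor $i$ observes $y_i\sim\mathcal N(x,1/t_i)$, independently of the other sensors. If $t_i=0$, it observes nothing.

**Assumption 2.** The cost $c$ is continuous, convex and strictly increasing on $[0,\infty)$, with $c(0)=0$. On $(0,\infty)$, it is twice differentiable and $t^2c''(t)$ is nondecreasing.

Examples are $t^p$ with $p\ge1$ and $e^{bt}-1$ with $b>0$. For $0<q\le1$, define
$$\Delta_q(t)=c(t)-c(qt).$$
By Assumption 2, this function is nondecreasing and convex in $t$, and concave in $q$.

A *$k$-partition* is a partition of $\{1,\dots,n\}$ into coalitions of size at most $k$. Each coalition knows its own members but not the rest of the partition. Sensor $i$ submits a report $r_i\in\mathbb R$, and the planner computes
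$$\hat x=\frac1n(r_1+\dots+r_n).$$
A *contract* is any measurable map $\pi:\mathbb R^n\to\mathbb R^n_{\ge0}$ from reports to payments. The utility of a coalition is its expected total payment minus its total cost.

**Assumption 3.** A coalition chooses deterministic precisions, not all zero. Its reports are any measurable function of its measurements and of private randomness that is *equivariant*: adding a constant to all its measurements adds that constant to all its reports.

Equivariance expresses that the sensors know nothing about $x$ beyond what they measure. It also gives strategies a simple form. For a coalition $S$, let $T_S=\sum_{i\in S}t_i$ and $Y_S=\sum_{i\in S}t_iy_i/T_S$. The residuals $y_i-Y_S$ are independent of $Y_S$, and their law does not depend on $x$. Hence the reports of $S$ are
$$r_S=Y_S\mathbf 1+e_S,\qquad Y_S=x+Z_S/\sqrt{T_S},\tag{1}$$
where $Z_S$ is standard normal and the offset $e_S\in\mathbb R^S$ is independent of $Z_S$, with a law free of $x$.

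Conversely, every such offset can be generated privately. By convexity, the least cost of total precision $T_S$ is
$$C_S=|S|\,c(T_S/|S|).$$
A strategy is therefore identified with a number $T_S>0$ and a law for $e_S$, at cost $C_S$.

**Definition 1 (Robust Equilibrium).** A robust equilibrium assigns one strategy to each nonempty set of at most $k$ sensors so that, for every $k$-partition and every $x$, the strategies of its coalitions form a Nash equilibrium.

Equilibrium utilities are nonnegative, because payments are nonnegative and $T_S$ can be made arbitrarily small. Participation is thus individually rational for every coalition.

**Definition 2 (Optimal Budget).** For $\tau>0$, let $B^*(n,k,\tau)$ be the infimum of the numbers $B$ for which some contract has a robust equilibrium satisfying
$$\mathbb E\{(\hat x-x)^2\}\le\frac1{n\tau},\qquad \mathbb E\Big\{\sum_{i=1}^n\pi_i(r)\Big\}\le B\tag{2}$$
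for every $k$-partition and every $x$.

The effort needed for this accuracy costs $nc(\tau)$. Let $H(q)=-q\ln q-(1-q)\ln(1-q)$, and set
$$a=\tau c'(\tau),\qquad \kappa=\max_{1/2\le q<1}\frac{\Delta_q(\tau)}{H(q)}.\tag{3}$$
The maximum exists because the ratio is continuous, positive and at most $a(1-q)/H(q)$, which vanishes as $q\to1$. Below, $\phi$ and $\bar\Phi$ denote the standard normal density and upper tail.

## III. Compensation Based on Coinciding Reports

### A. The contract

Call a maximal set of sensors with identical reports a *team*. Fix $\zeta\ge2$, and let
$$A=\frac{2a}{\zeta\phi(\zeta)},\qquad \mu=\min\Big\{21a,\ \kappa+\frac{4a\,e^{21a/\kappa}}{\zeta^2}\Big\}.$$
For $1\le d\le k$, define a cutoff, a forfeit, an expected forfeit and a rent by
$$\theta_d=\zeta\sqrt{\frac{n-d}{nd\tau}},\qquad K_d=\frac{ad}{\zeta\phi(\zeta)}\cdot\frac n{n-d},$$
$$F_d=2K_d\bar\Phi(\zeta),\qquad R_d=\mu d\ln d+\frac{6ad^2}{n}+Ad.$$
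A team of size $d\le k$ with common report $\bar r$ receives
$$dc(\tau)+R_d+F_d-K_d\,\mathbb 1\{|\bar r-\hat x|>\theta_d\},\tag{4}$$
divided equally among its members. Larger teams receive nothing.

**Proposition 1.** Let $n\ge2k$. Under contract (4), the strategies $T_S=|S|\tau$, $e_S=0$ form a robust equilibrium with error $1/(n\tau)$. For every vector of reports, the payments are nonnegative and total at most
$$n(\mu\ln k+A+5a).$$

*Proof.* Since $d\le n/2$ and $\bar\Phi(\zeta)\le\phi(\zeta)/\zeta$,
$$K_d\le Ad,\qquad F_d\le4ad/\zeta^2\le ad.\tag{5}$$
Together with $c(\tau)\le a$, this proves the claims about payments. Under the stated strategies, the sum of the reports of a coalition of size $s$ has mean $sx$ and variance $s/\tau$. This gives the error.

*Step 1: the gain from a deviation.* Fix a coalition $S$ of size $s$, and let the others follow the stated strategies. Suppose that $S$ chooses total precision $T$, and condition on its offset. Ties with outsiders have probability zero, so the offset divides $S$ into teams of sizes $d=d_1\ge d_2\ge\cdots$. For each of these teams, $\bar r-\hat x$ is Gaussian with variance
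$$v(T)=\frac{(n-s)^2}{n^2T}+\frac{n-s}{n^2\tau}.$$
The probability of a forfeit is least when its mean is zero. As $v(s\tau)=\theta_s^2/\zeta^2$, the stated strategy has utility $R_s$.

Put $\psi(T)=F_d-2K_d\bar\Phi\big(\theta_d/\sqrt{v(T)}\big)$. The deviation has utility at most $\sum_jR_{d_j}+D$, where
$$D=\sum_{j\ge2}F_{d_j}+\psi(T)+sc(\tau)-sc(T/s).$$

The function $\psi$ is concave. Indeed, $1/v(T)$ is concave, and $w\mapsto-2\bar\Phi(\sqrt w)$ has the positive decreasing derivative $\phi(\sqrt w)/\sqrt w$. Direct calculation shows that the zero $T_0$ of $\psi$ and the slope $\lambda=\psi'(T_0)$ satisfy
$$\frac{d\tau}{T_0}=1+\frac{(s-d)(2n-s)}{(n-s)^2},\qquad \frac{\lambda}{c'(\tau)}=\Big(1+\frac{n(s-d)}{(n-d)(n-s)}\Big)^2.$$
Because $d\le s\le n/2$, it follows that
$$0\le d\tau-T_0\le\frac{6d\tau(s-d)}n,\qquad 0\le\lambda-c'(\tau)\le\frac{16c'(\tau)(s-d)}n.\tag{6}$$

*Step 2: two bounds on $D$.* Write $q=d/s$. On $(0,T_0]$, the function $\psi(T)-sc(T/s)$ has derivative at least $\lambda-c'(\tau)\ge0$. Since $\psi\le F_d$, this function is everywhere at most $F_d-sc(T_0/s)$. By (5) and (6),
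$$D\le s\Delta_q(\tau)+\frac{4as}{\zeta^2}+\frac{6as(s-d)}n.\tag{7}$$

Next, convexity gives $sc(T/s)-sc(\tau)\ge c'(\tau)(T-s\tau)$. For $T>2s\tau$, this is at least $as\ge\psi(T)$. For $T\le2s\tau$, the tangent bound $\psi(T)\le\lambda(T-T_0)$ and (6) give
$$\psi(T)+sc(\tau)-sc(T/s)\le(\lambda-c'(\tau))2s\tau+c'(\tau)(s\tau-T_0)\le20a(s-d).$$
In both cases, by (5),
$$D\le21as(1-q).\tag{8}$$

*Step 3: the rent covers the gain.* Let $h=\sum_j(d_j/s)\ln(s/d_j)$. Since $\sum_jd_j^2\le ds$,
$$R_s-\sum_jR_{d_j}\ge\mu sh+\frac{6as(s-d)}n.\tag{9}$$
It remains to bound $D$ by the right side of (9). Note that $h\ge H(q)$ and $h\ge\ln(1/q)\ge1-q$.

If $\mu=21a$, then (8) suffices. Suppose that $\mu$ takes its other value. If $1-q\le e^{-21a/\kappa}$, then $\kappa h\ge\kappa H(q)\ge21a(1-q)$, and (8) again suffices.

Otherwise $h>e^{-21a/\kappa}$, so $4a/\zeta^2\le(\mu-\kappa)h$. By (7), it is enough to show that $\Delta_q(\tau)\le\kappa h$. For $q\ge1/2$, this follows from (3). For $q<1/2$, the function $u\mapsto c(\tau)-c(e^{-u}\tau)$ is concave and vanishes at zero, so
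$$\Delta_q(\tau)\le\frac{\Delta_{1/2}(\tau)}{\ln2}\ln\frac1q\le\kappa h.\qquad\blacksquare$$

With $\zeta=2$, the total payment is at most $na(21\ln k+24)$ for every $k\le n/2$. With $\zeta^2=\ln\ln k$ and $k\to\infty$, it is at most $(\kappa+o(1))n\ln k$.

**Remark 1 (Known Partition).** A planner that knows the partition can offer a coalition of size $s$ the prize $K_s$ whenever its mean report is within $\theta_s$ of $\hat x$. By the case $d=s$ of (8), this induces precision $s\tau$. With $\zeta=2$, the budget is at most $19an$. The logarithm established below is therefore the cost of not knowing the partition.

### B. The budget required by an arbitrary contract

Fix any contract with a robust equilibrium of finite budget, and fix $x$. Also fix $q\in[1/2,1)$ and $\eta\in(0,1/2)$.

Let $G$ be a set of $N\le k$ sensors, and fix a $k$-partition of its complement. The coalitions outside $G$ follow their equilibrium strategies throughout. The parts of a partition $\mathcal Q$ of $G$ are called *blocks*. For $S\in\mathcal Q$, let $V(S,\mathcal Q)$ be its expected equilibrium payment and $U(S,\mathcal Q)=V(S,\mathcal Q)-C_S\ge0$ its utility. Put
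$$U_G=U(G,\{G\}),\qquad \Lambda=U_G+\max_{\mathcal Q}\sum_{S\in\mathcal Q}C_S.$$

Given $\mathcal Q$, collect the variables in (1) as $Z=(Z_S)_{S\in\mathcal Q}$ and $e=(e_S)_{S\in\mathcal Q}$. Let $\Pi_S(z,e)\ge0$ be the payment to $S$ at these values, averaged over the reports from outside $G$. Thus $V(S,\mathcal Q)=\mathbb E\{\Pi_S(Z,e)\}$.

For distinct blocks $S,S'$, let $V^\rho(S\,|\,S',\mathcal Q)$ be the same expectation when $(Z_S,Z_{S'})$ is instead a standard Gaussian pair with correlation $\rho$. The pair remains independent of all other variables.

**Proposition 2 (Imitation).** The following hold for every partition $\mathcal Q$ of $G$.

(a) For $S\in\mathcal Q$ and $b>0$,
$$\mathbb E\{\Pi_S\mathbb 1\{|Z_S|>b\}\}\le2e^{-b^2/2}V(S,\mathcal Q).$$

(b) There is a unit vector $\mathbf w$ such that, for all $z$ and $e$,
$$\int\sum_{S\in\mathcal Q}\Pi_S(z+u\mathbf w,e)\,\phi(u)\,du\le U_G+\sum_{S\in\mathcal Q}C_S\le\Lambda.$$
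In particular, $\sum_SV(S,\mathcal Q)\le\Lambda$ and $\sum_SU(S,\mathcal Q)\le U_G$.

(c) Let $S_1,S_2$ be distinct blocks of sizes $s_1\ge s_2$, with $T_{S_i}\ge s_it$. Let $s=s_1+s_2$, and let $\mathcal Q^+$ be obtained by merging them. Then, for some $\rho\in[0,1/(1+\eta)]$,
$$U(S_1\cup S_2,\mathcal Q^+)\ge V^\rho(S_1|S_2,\mathcal Q)+V^\rho(S_2|S_1,\mathcal Q)-C_{S_1}-C_{S_2}+(1-\eta)s\Delta_{s_1/s}(t).$$

*Proof.* (a) Block $S$ can add $\pm b/\sqrt{T_S}$ to its reports at no cost. The equilibrium condition gives $\mathbb E\{\Pi_Se^{\pm bZ_S-b^2/2}\}\le V(S,\mathcal Q)$. On $\{\pm Z_S>b\}$, the exponential is at least $e^{b^2/2}$.

(b) Let $T=\sum_ST_S$ and $\mathbf w_S=\sqrt{T_S/T}$. Acting as one coalition, $G$ can buy precision $T$ at cost $Nc(T/N)\le\sum_SC_S$. It obtains an observation $Y$ and can report $(Y+z_S/\sqrt{T_S})\mathbf 1+e_S$ on each $S$. Its expected payment is the stated integral, and its utility cannot exceed $U_G$. The last two claims follow by averaging over $e$ and over the component of $Z$ orthogonal to $\mathbf w$.

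(c) Write $T_i=T_{S_i}$. The merged coalition buys precision
$$\tilde T=\max(T_1,T_2)+\eta\min(T_1,T_2).$$
It makes two copies of its observation and adds independent Gaussian noise of variance $1/T_i-1/\tilde T$ to copy $i$. It then reports as $S_i$ would with copy $i$. The standardized errors of the copies have correlation
$$\rho=\frac{\sqrt{T_1T_2}}{\tilde T}\le\frac1{1+\eta},$$
because $\sqrt u/(1+\eta u)$ increases on $[0,1]$.

Since $\tilde T=(1-\eta)\max(T_1,T_2)+\eta(T_1+T_2)$, convexity bounds the cost by $C_{S_1}+C_{S_2}-(1-\eta)g$, where
$$g=\min_{i\in\{1,2\}}\big[s_1c(T_1/s_1)+s_2c(T_2/s_2)-sc(T_i/s)\big].\tag{10}$$
Each bracket is nondecreasing in $T_1$ and $T_2$, as $c'(T_i/s_i)\ge c'(T_i/s)$. Evaluating at $T_i=s_it$ gives $g\ge s\Delta_{s_1/s}(t)$. $\blacksquare$

The next result shows that the copying in part (c) goes almost unpunished when there are many possible partners. Set
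$$\ell=\ln N,\qquad \varepsilon=\ell^{-5},\qquad m=e^{\sqrt\ell}/\ell^3.$$

**Proposition 3 (Limit on Penalties for Copying).** Let $N$ exceed a constant that depends only on $\eta$. Let $S_0,S_1,\dots,S_J$ be distinct blocks of $\mathcal Q$ with $J\ge m$, and let $\rho_1,\dots,\rho_J\in[0,1/(1+\eta)]$. Then
$$\frac1J\sum_{j=1}^JV^{\rho_j}(S_0|S_j,\mathcal Q)\ge(1-4\varepsilon)V(S_0,\mathcal Q)-\frac{\Lambda}{N^2}.$$

*Proof.* Write $z_j=z_{S_j}$, $\Pi=\Pi_{S_0}$ and $\sigma_j^2=1-\rho_j^2\ge\eta/2$. The density of the $j$th correlated law relative to the independent law is
$$L_j(z)=\frac1{\sigma_j}\exp\Big(\frac{z_0^2}2-\frac{(z_0-\rho_jz_j)^2}{2\sigma_j^2}\Big).$$
The quantity to be bounded is thus $\mathbb E\{\Pi\bar L\}$, where $\bar L=J^{-1}\sum_jL_j$. Put
$$b=\sqrt{2\ln(1/\varepsilon)},\qquad \Gamma=\frac2\eta(b+3)e^{(b+1)^2/2},\qquad \delta=\frac\varepsilon\Gamma\le1.$$
On the slab $|z_0|\le b+1$, both $L_j$ and the norm of its gradient are at most $\Gamma$. Define
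$$\mathcal E=\{|z_0|\le b,\ \bar L<1-2\varepsilon\},\qquad \mathcal E'=\{|z_0|\le b+1,\ \bar L<1-\varepsilon\}.$$
Every point within distance $\delta$ of $\mathcal E$ lies in $\mathcal E'$.

Given $Z_0$ with $|Z_0|\le b+1$, the $L_j(Z)$ are independent, lie in $[0,\Gamma]$ and have mean one. Hoeffding's inequality [15] gives
$$\mathbb P\{Z\in\mathcal E'\}\le e^{-2J\varepsilon^2/\Gamma^2}\le e^{-2m\delta^2}.$$

Since $\Pi$ may be unbounded, the payment on this rare event must still be controlled. Fix $e$ and $z^\perp\perp\mathbf w$, and write $z(u)=z^\perp+u\mathbf w$. For every $u$,
$$\int_{u-\delta}^{u+\delta}\phi(v)\phi(u-v)\,dv=\frac{\phi(u)}{\sqrt{2\pi}}\int_{-\delta}^{\delta}\cosh(uy)e^{-y^2}dy\ge\frac\delta4\phi(u).$$
Consequently,
$$\mathbb 1_{\mathcal E}(z(u))\phi(u)\le\frac4\delta\int\mathbb 1_{\mathcal E'}(z(v))\phi(v)\phi(u-v)\,dv.$$
Multiply by $\Pi(z(u),e)$ and integrate in $u$. By Proposition 2(b), $\int\Pi(z(u),e)\phi(u-v)\,du\le\Lambda$ for every $v$. Averaging over $z^\perp$ and $e$ yields
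$$\mathbb E\{\Pi\mathbb 1_{\mathcal E}\}\le\frac{4\Lambda}\delta e^{-2m\delta^2}\le\frac\Lambda{N^2}.$$
The last step holds for large $N$ because $1/\delta$ is at most a fixed power of $\ell$, whereas $m$ grows faster than every power of $\ell$.

Outside $\mathcal E\cup\{|z_0|>b\}$, one has $\bar L\ge1-2\varepsilon$. Since $\Pi$ and $\bar L$ are nonnegative, Proposition 2(a) gives
$$\mathbb E\{\Pi\bar L\}\ge(1-2\varepsilon)\big[(1-2\varepsilon)V(S_0,\mathcal Q)-\Lambda/N^2\big],$$
which implies the claim. $\blacksquare$

The savings can now be accumulated across scales.

**Proposition 4 (Rent of a Large Coalition).** Let $N$ exceed a constant that depends only on $q$ and $\eta$. If $T_S\ge|S|t$ for every nonempty $S\subseteq G$, then
$$U_G\ge(1-\eta)^3\frac{\Delta_q(t)}{H(q)}N\ln N-\eta\Lambda.$$

*Proof.* Implied constants depend only on $q$ and $\eta$.

*Step 1: a tree of sizes.* Let $M=\lfloor Ne^{-\sqrt\ell}\rfloor$ and $s_0=1/(\eta(1-q))$. Start from a root of size $M$. Give every node of size $s\ge s_0$ two children, of sizes $s_1=\lceil qs\rceil$ and $s_2=s-s_1$. Then
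$$q\le s_1/s\le q+\eta(1-q)<1,\tag{11}$$
so the depth is $O(\ell)$. Concavity of $\Delta$ in its subscript, with $\Delta_1=0$, gives
$$\Delta_{s_1/s}(t)\ge(1-\eta)\Delta_q(t).\tag{12}$$

By induction, a node reached by $i$ steps to a first child and $j$ steps to a second child has size within $1/(1-q)$ of $Mq^i(1-q)^j$. The set $\Sigma$ of sizes in the tree therefore has $O(\ell^2)$ elements.

Let $W$ be the sum of the sizes of the internal nodes. The terms
$$sH(s_1/s)=s\ln s-s_1\ln s_1-s_2\ln s_2$$
telescope over these nodes to at least $M\ln(M/s_0)$. Also, $H(s_1/s)\le H(q)$ by (11). Hence
$$\frac{M\ln(M/s_0)}{H(q)}\le W=O(M\ell).\tag{13}$$

*Step 2: decoy blocks.* The *profile* of a partition of $G$ is its multiset of block sizes. Let $\nu_0$ be the multiset with $\lceil N/(s\ell^3)\rceil\ge m$ copies of each $s\in\Sigma$. These sizes sum to at most
$$|\Sigma|(N/\ell^3+M)=O(N/\ell).$$
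For $s\in\Sigma$, call a profile *$s$-admissible* if it contains $\nu_0$ and one further copy of $s$. Such profiles exist for large $N$.

Let $\bar U(s,\nu)$ be the average of $U(S,\mathcal Q)$ over all pairs in which $\mathcal Q$ has profile $\nu$ and $S\in\mathcal Q$ has size $s$. Let $\underline U(s)\ge0$ be its minimum over $s$-admissible $\nu$.

*Step 3: a recursion.* Take an internal node of size $s$ and an $s$-admissible profile $\nu$. Replace the extra copy of $s$ by $s_1$ and $s_2$. The resulting profile $\nu'$ is both $s_1$-admissible and $s_2$-admissible.

Choose uniformly a partition $\mathcal Q$ with profile $\nu'$ and two distinct blocks $S_1,S_2$ of sizes $s_1,s_2$. By invariance under permutations of $G$, the pairs $(S_i,\mathcal Q)$ and $(S_1\cup S_2,\mathcal Q^+)$ are uniform over the sets defining $\bar U(s_i,\nu')$ and $\bar U(s,\nu)$.

Given $\mathcal Q$ and either chosen block, the other is uniform over at least $m$ blocks. Proposition 3 therefore applies to both payment terms in the average of Proposition 2(c). With (12), this gives
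$$\bar U(s,\nu)\ge\sum_{i=1}^2\Big[\bar U(s_i,\nu')-4\varepsilon\,\mathbb E\{V(S_i,\mathcal Q)\}-\frac\Lambda{N^2}\Big]+(1-\eta)^2s\Delta_q(t).$$
There are at least $N/(s_i\ell^3)$ blocks of size $s_i$, and their expected payments total at most $\Lambda$. Thus $\mathbb E\{V(S_i,\mathcal Q)\}\le\Lambda s_i\ell^3/N$. For large $N$, it follows that
$$\underline U(s)\ge\underline U(s_1)+\underline U(s_2)+s\Big[(1-\eta)^2\Delta_q(t)-\frac{5\Lambda}{N\ell^2}\Big].$$

*Step 4: summation.* Summing over the tree and using (13),
$$\underline U(M)\ge(1-\eta)^2\frac{\Delta_q(t)}{H(q)}M\ln\frac M{s_0}-O\Big(\frac{M\Lambda}{N\ell}\Big).$$
Complete $\nu_0$ to a profile by adding as many blocks of size $M$ as possible, and then singletons. There are $(1-o(1))N/M$ blocks of size $M$. Averaging the last inequality of Proposition 2(b) over this profile gives
$$U_G\ge(1-o(1))\frac NM\,\underline U(M).$$
Since $\ln(M/s_0)=(1-o(1))\ln N$, the claim follows. $\blacksquare$

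It remains to handle equilibria in which different sets of sensors exert different efforts.

**Proposition 5 (Budget Requirement under Collusion).** As $k\to\infty$, uniformly in $n\ge k$,
$$B^*(n,k,\tau)\ge(\kappa-o(1))\,n\ln k.$$

*Proof.* Take a robust equilibrium satisfying (2). Build a $k$-partition $\mathcal P^*$ greedily. Among the remaining sensors, repeatedly remove a nonempty set $S$ of size at most $k$ that minimizes $T_S/|S|$. Assign this minimum to each of its members $i$, and call it $t_i^*$.

Every nonempty set $S$ of at most $k$ sensors satisfies
$$T_S/|S|\ge\min_{i\in S}t_i^*,\tag{14}$$
because $S$ was a candidate at the step that first removed one of its members.

Relabel the sensors so that $t_1^*\ge\dots\ge t_n^*$, and let $N=\lfloor k^{1-\eta}\rfloor$. By (1), the error under $\mathcal P^*$ is at least
$$\frac1{n^2}\sum_{S\in\mathcal P^*}\frac{|S|^2}{T_S}=\frac1{n^2}\sum_i\frac1{t_i^*}.$$
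So $\sum_i1/t_i^*\le n/\tau$. For large $k$, the Cauchy–Schwarz inequality gives
$$\sum_{i>N}t_i^*\ge\frac{(n-N)^2\tau}{n}\ge(1-\eta)n\tau.\tag{15}$$

Consider the partition into the groups $G_j=\{(j-1)N+1,\dots,jN\}$, for $1\le j\le\lfloor n/N\rfloor$, and leftover singletons. By (14), Proposition 4 applies to $G_j$ with $t=t^*_{jN}$, the rest of this partition being held fixed. Denote its value of $\Lambda$ by $\Lambda_j$.

The budget constraint gives $\sum_jU_{G_j}\le B$. The costliest partitions of the groups, together with the leftover singletons, also form a $k$-partition. Its total cost is at most $B$, since utilities are nonnegative. Hence $\sum_j\Lambda_j\le2B$, and summing Proposition 4 yields
$$(1+2\eta)B\ge(1-\eta)^3\,\frac{n\ln N}{H(q)}\sum_j\frac Nn\Delta_q(t^*_{jN}).$$

The ordering gives $N\sum_jt^*_{jN}\ge\sum_{i>N}t_i^*$. The weights $N/n$ total at most one, and $\Delta_q$ is convex and nondecreasing with $\Delta_q(0)=0$. By Jensen's inequality and (15),
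$$(1+2\eta)B\ge(1-\eta)^3\,\frac{\Delta_q((1-\eta)\tau)}{H(q)}\,n\ln N.$$
Choose $q$ to attain (3), let $k\to\infty$, and then let $\eta\to0$. $\blacksquare$

**Remark 2 (Verification and Extra Messages).** The proof uses only one value of $x$, so the bound holds even if the planner learns $x$ before paying. It also holds if sensors send additional shift-invariant messages, such as a list of partners or a claimed effort. Such messages are simply included in $e_S$.

Propositions 1 and 5 together give the main result.

**Theorem 1 (Optimal Budget).** Under Assumptions 1–3, for fixed $c$ and $\tau$,
$$\lim_{k\to\infty}\ \sup_{n\ge2k}\left|\frac{B^*(n,k,\tau)}{n\ln k}-\max_{1/2\le q<1}\frac{c(\tau)-c(q\tau)}{H(q)}\right|=0.$$
Contract (4) with $\zeta^2=\ln\ln k$ attains this limit. It pays at most $(\kappa+o(1))n\ln k$ for every vector of reports.

**Corollary 1 (Performance Limit).** Let $c(t)=t^p$ with $p\ge1$, and let $\kappa_p=\max_{1/2\le q<1}(1-q^p)/H(q)$. The infimum of the worst-case error attainable with budget $\beta>0$ is
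$$\frac{1+o(1)}n\Big(\frac{\kappa_p\,n\ln k}\beta\Big)^{1/p}$$
as $k\to\infty$, uniformly in $\beta$ and $n\ge2k$.

*Proof.* Rescaling reports and payments gives $B^*(n,k,\tau)=\tau^pB^*(n,k,1)$. Solve for $1/(n\tau)$ and apply Theorem 1 with $\tau=1$. $\blacksquare$

For strictly convex power costs, neither a different estimator nor randomized effort removes the logarithm.

**Corollary 2.** Let $c(t)=t^p$ with $p>1$, and let $k\to\infty$ with $n\ge2k$.

(a) Theorem 1 remains true if the planner may use any equivariant estimator.

(b) If coalitions may in addition randomize their efforts privately, the optimal budget lies between $(1-2^{1-p}-o(1))\,n\tau^p\log_2k$ and $(\kappa+o(1))\,n\ln k$.

*Proof.* Proposition 1 gives both upper bounds, since a randomized deviation is a mixture of those already considered. For the lower bounds, it may be assumed that $B\le\kappa n\ln k$.

(a) The estimator was used only to obtain (15). An equivariant estimator equals the precision-weighted mean of the $Y_S$ plus a term independent of that mean. Its error under $\mathcal P^*$ is thus at least $1/\sum_it_i^*$, so $\sum_it_i^*\ge n\tau$. Also, $\sum_i(t_i^*)^p\le B$. Hölder's inequality gives
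$$\sum_{i\le N}t_i^*\le N^{1-1/p}B^{1/p}=o(n),$$
and hence $\sum_{i>N}t_i^*\ge(1-\eta)n\tau$ for large $k$.

(b) Let $C_S$ denote expected cost, and use $\mathbb E\{T_S\}$ in the greedy construction and in the hypothesis of Proposition 4. The inequalities in part (a) persist by Jensen's inequality. Include the precisions with the offsets among the arguments of $\Pi_S$.

Proposition 2(a) is unchanged. The integral bound in Proposition 2(b) holds for each realization of the precisions, with a right side whose mean is at most $\Lambda$. In Proposition 3, the correlations are now functions of these precisions. The bound on $\mathbb E\{\Pi\mathbb 1_{\mathcal E}\}$ holds conditionally on them and is linear in that right side, so the conclusion is unchanged.

The only loss is in (10). Since $\max(T_1,T_2)^p\le T_1^p+T_2^p$,
$$\mathbb E\{g\}\ge\sum_{i=1}^2\big(1-(s_i/s)^{p-1}\big)C_{S_i}\ge\big(1-(s_1/s)^{p-1}\big)st^p.$$
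Take $q=1/2$. By (11), the lower bound $(1-\eta)\Delta_q(t)$ on the saving per sensor is replaced by $\big(1-((1+\eta)/2)^{p-1}\big)t^p$. This is again convex and nondecreasing in $t$ and vanishes at zero. The proofs of Propositions 4 and 5 then give the stated bound. $\blacksquare$

## IV. Numerical Example

Let $c(t)=t^p$. The inequality $H(q)\ge4q(1-q)\ln2$ from [16] shows that $q=1/2$ attains (3) for $p=1$ and $p=2$. The ratio of the optimal budget to the cost of effort is therefore asymptotic to $\frac12\log_2k$ and $\frac34\log_2k$, respectively.

For comparison, consider the symmetric contract $\pi_i=\delta_0-\gamma(\hat x-r_i)^2$ of [1]. Allow its payments to be negative, require individual rationality, and let $k$ divide $n$.

By (1), a coalition of size $s$ chooses its precision per sensor, $t_{(s)}$, to minimize $\gamma(1-s/n)^2/t+st^p$. Thus
$$p\,t_{(s)}^{p+1}=\gamma(1-s/n)^2/s.$$
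Accuracy when all coalitions have size $k$ requires $t_{(k)}\ge\tau$. This forces $t_{(1)}\ge k^{1/(p+1)}\tau$. If the sensors turn out to be independent, they overwork, and must be paid at least $k^{p/(p+1)}n\tau^p$ in total.

The table gives budgets divided by $nc(\tau)$ for $p=2$ and $n\ge2k$.

| $k$ | Leading term $\frac34\log_2k$ | Contract (4) with $\zeta=2$, at most | Quadratic contract, at least |
|---|---|---|---|
| $2^6$ | 4.5 | 223 | 16 |
| $2^{12}$ | 9 | 398 | 256 |
| $2^{18}$ | 13.5 | 573 | 4096 |

The leading term is asymptotic and is not a guarantee at these values of $k$. The finite-$k$ constants in Proposition 1 have not been optimized.

## V. Conclusions and Future Work

For identical Gaussian sensors under Assumptions 1–3, the least budget of a nonnegative contract that withstands hidden coalitions of size at most $k\le n/2$ is asymptotically $\kappa n\ln k$. Penalties on copying cannot improve this leading term, even when the true value is later revealed. It is attained by paying coalitions to identify themselves.

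The results concern the existence of an equilibrium that is valid for every partition, and uniqueness is not claimed. Open questions include the exact budget for small $k$, the sharp constant under randomized effort, and the effect of a prior on partitions or of several rounds of communication. Vector measurements are also of interest, since many coordinates make copying easier to detect.

## References

[1] F. Farokhi, I. Shames, and M. Cantoni, "Budget-constrained contract design for effort-averse sensors in averaging based estimation," arXiv:1509.08193, 2015.

[2] F. Farokhi, I. Shames, and M. Cantoni, "Optimal contract design for effort-averse sensors," *International Journal of Control*, vol. 93, pp. 738–745, 2020.

[3] Y. Cai, C. Daskalakis, and C. Papadimitriou, "Optimum statistical estimation with strategic data sources," in *Proc. Conference on Learning Theory*, 2015.

[4] D. G. Dobakhshari, N. Li, and V. Gupta, "An incentive-based approach to distributed estimation with strategic sensors," in *Proc. IEEE Conference on Decision and Control*, 2016.

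[5] K. Chen, A. Clinton, and K. Kandasamy, "Incentivizing truthful data contributions in a marketplace for mean estimation," arXiv:2502.16052, 2025.

[6] F. Wu, "Incentivizing information acquisition," arXiv:2410.13978, 2024.

[7] J. A. Mirrlees, "The theory of moral hazard and unobservable behaviour: Part I," *Review of Economic Studies*, vol. 66, pp. 3–21, 1999.

[8] R. Jurca and B. Faltings, "Mechanisms for making crowds truthful," *Journal of Artificial Intelligence Research*, vol. 34, pp. 209–253, 2009.

[9] Q. Han, G. Schoenebeck, B. Tao, and L. Xia, "Strong equilibria in Bayesian games with bounded group size," arXiv:2502.00260, 2025.

[10] S. Xu, W. Mao, Y. Cao, H. Y. Noh, and N. B. Shah, "An incentive mechanism for crowd sensing with colluding agents," arXiv:1809.05161, 2018.

[11] J.-J. Laffont and D. Martimort, "Mechanism design with collusion and correlation," *Econometrica*, vol. 68, pp. 309–342, 2000.

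[12] Y.-K. Che and J. Kim, "Robustly collusion-proof implementation," *Econometrica*, vol. 74, pp. 1063–1107, 2006.

[13] J. Chen, S. Micali, and P. Valiant, "Robustly leveraging collusion in combinatorial auctions," in *Proc. Innovations in Computer Science*, 2010.

[14] J. Chen and S. Micali, "Collusive dominant-strategy truthfulness," *Journal of Economic Theory*, vol. 147, 2012.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

[16] F. Topsøe, "Bounds for entropy and divergence for distributions over a two-element set," *Journal of Inequalities in Pure and Applied Mathematics*, vol. 2, no. 2, 2001.
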